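\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathrm{D}^2}
\newcommand{\uy}{\underline{y}}

\title{Consumption and Healthcare in Finite Households:\\ The Critical Size for Equal Treatment in Old Age}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Guasoni and Huang, a household with infinitely many members and one common mortality rate optimally lowers the growth rate of mortality in old age. This paper shows how far this conclusion extends to $N$ members with individual mortalities and healthcare. Risk aversion $\gamma$ is below one, the original restrictions on discounting and efficacy are kept, and plans are studied conditionally on the survival of all members. Every optimal plan asymptotically divides healthcare equally among a group of the healthiest members, while any others age at the natural rate. If the fraction $\zeta<1$ of wealth left after a death exceeds an explicit threshold, then a couple with unequal mortalities always withdraws care from the frailer spouse in the limit. In the same range, equal treatment is unstable below a critical size $N^*$ and locally stable in old age above it, with $N^*\sim\frac{2\gamma}{(1-\gamma)(1-\zeta)}\log\log\frac1{1-\zeta}$ as $\zeta\uparrow1$. Below this size, for suitable efficacy functions, even identical members are treated unequally and the value function is not differentiable.
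\end{abstract}

\section{Introduction}

Spouses pool their savings, but each of them ages separately. A household that pays for healthcare must therefore decide both how much to spend and on whom. The second decision feeds back on itself: the member who receives more care today is relatively healthier tomorrow, and may then be either a better or a worse candidate for further care.

\citet{GH} solve the first problem. In their model, mortality grows at the rate $\beta$ of \citet{Gompertz}, and spending a fraction $h$ of wealth on healthcare lowers this rate by $g(h)$. Each death leaves a fraction $\zeta$ of wealth to the survivors, and utility is isoelastic with risk aversion $\gamma\in(0,1)$. They find that the value function is a classical solution of its Hamilton--Jacobi--Bellman (HJB) equation, that healthcare spending converges to a positive rate, and that mortality is asymptotically exponential with a growth rate below $\beta$. Two simplifications remove the second problem: the household never runs out of members, and all members share one mortality rate. They argue that discounting limits the effect of the former, and leave household structure aside.

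This paper asks how far their conclusions hold without these simplifications. The household has $N$ members, each with their own mortality and healthcare. Preferences, technology, and parameter restrictions are those of the original model, with $0<\zeta<1$ and $g''$ continuous. All results describe the plan that the household follows as long as nobody dies. After a death, they apply anew to the survivors.

The first result is that only finitely many growth rates of mortality are possible in old age. Under any optimal plan, some number $n\ge1$ of the healthiest members share healthcare equally in the limit and age at an explicit rate $\beta_n<\beta$, while the others age at the rate $\beta$ (Theorem~\ref{thm:rates}). The rate found by \citet{GH} is $\beta_1$, and at most one member attains it.

The main result is a lower bound on the size of a household whose mortalities can converge to each other. Suppose that $\zeta$ exceeds an explicit threshold $\zeta^*(\gamma)$. Then there is a critical size $N^*\ge3$, which depends only on $\gamma$ and $\zeta$, below which optimal healthcare never eliminates an initial difference in mortality. Above this size, it eliminates small differences in old age (Theorems~\ref{thm:stability} and~\ref{thm:size}). In particular, a couple with unequal mortalities always withdraws care from the frailer spouse in the limit, and the threshold $\zeta^*$ is sharp for this conclusion (Corollary~\ref{cor:couple}). For the parameters of \citet{GH}, $\zeta=50\%$, while $\zeta^*\approx2.7\%$ and numerically $N^*=14$.

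Finally, regularity does not extend either. Whenever $2\le N<N^*$, there is an admissible efficacy function for which every optimal plan treats initially identical members unequally, and the value function is not differentiable (Theorem~\ref{thm:example}).

On the technical side, the HJB equation is now a system of partial differential equations, one for each set of survivors. In view of the last result, one cannot construct a classical solution and then verify it. Instead, the value function is compared with the solution of an algebraic system that describes the old-age limit. The error is small together with its Lipschitz and semiconcavity constants, uniformly in the ratios between mortalities (Proposition~\ref{prop:semi}). This one-sided bound on second derivatives suffices, because symmetry converts it into a ranking of the care that members receive. Bounding second differences by translating an optimal path is a standard device \citep{CS}. What is needed here is a constant that vanishes with age.

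On the economic side, the closest later works keep a single mortality rate: \citet{AH} extend the model to Epstein--Zin preferences, and \citet{FZ} study the timing of an irreversible health investment. Households with several lives and exogenous mortality appear in \citet{KS} and \citet{BS}. \citet{Jacobson} extends the health capital of \citet{Grossman} to families, while \citet{Felder} and \citet{LP} study investment in longevity by couples. The idea that maximizing welfare may require treating identical family members unequally goes back to the nutrition models of \citet{Mirrlees} and \citet{Stiglitz}. The opposite tendency, to balance investments against competing risks, is emphasized by \citet{DPS}. Both forces are present here, and the results identify which one prevails.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:calibration} evaluates them at calibrated parameters, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

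\section{The Model}\label{sec:model}

\subsection{Preferences and Lifetimes}

The household starts with members $1,\dots,N$, and $A$ denotes the set of those alive. While $A$ is nonempty, consuming at a rate $c_t$ relative to wealth $X_t$ yields utility $e^{-\delta t}U(c_tX_t)$, where $U(x)=x^{1-\gamma}/(1-\gamma)$. Each death multiplies wealth by $\zeta$. After the last death nothing is consumed, and utility is $U(0)=0$. Set
\[
k:=\frac{1-\gamma}{\gamma},\qquad \theta:=\zeta^{1-\gamma},\qquad \bar c:=\frac\delta\gamma-kr,
\]
where $r$ is the safe rate.

\subsection{Healthcare, Mortality, and Savings}

Member $i$ dies with intensity $M^i_t$ and receives healthcare at a rate $h^i_t$ relative to wealth. Between deaths,
\begin{equation}\label{eq:dyn}
dM^i_t=(\beta-g(h^i_t))M^i_t\,dt,\qquad dX_t=(r-c_t-|h_t|_1)X_t\,dt,
\end{equation}
where $|h|_1:=\sum_{i\in A}h^i$. The following conditions are in force throughout the paper.

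\begin{assumption}\label{ass}
Let $\gamma,\zeta\in(0,1)$ and $\bar c>0$. The efficacy $g:\R_+\to\R_+$ is continuous, with $g(0)=0$. On $(0,\infty)$ it is of class $C^2$, with $g'>0$, $g''<0$, $g'(0+)=\infty$, and $g'(\infty)=0$. Finally, $g(I(k))<\beta$, where $I:=(g')^{-1}$.
\end{assumption}

These are the hypotheses of \citet[Theorem 3.1]{GH}, apart from the continuity of $g''$ and the exclusion of $\zeta\in\{0,1\}$.

\subsection{Problem Formulation}

A \emph{plan} is a pair $(c,h)$ of nonnegative, locally integrable functions of time, with values in $\R$ and $\R^A$, which the household follows until the next death. Conditioning on the time of that death and on the identity of the deceased leads to the following recursion, which is taken as the definition of the problem. Let $V_\emptyset:=0$ and, for $x>0$ and $m\in(0,\infty)^A$,
\begin{equation}\label{eq:value}
V_A(x,m):=\sup_{(c,h)}\int_0^\infty e^{-\int_0^t(\delta+|M_s|_1)ds}\Big[U(c_tX_t)+\sum_{i\in A}M^i_t\,V_{A\setminus i}(\zeta X_t,M_t)\Big]dt,
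\end{equation}
where $(X,M)$ solves \eqref{eq:dyn} from $(x,m)$. A function indexed by a subset of $A$ ignores the other coordinates. By homogeneity,
\[
V_A(x,m)=\frac{x^{1-\gamma}}{1-\gamma}\,v_A(m),\qquad v_A=:u_A^{-\gamma}.
\]
Theorem~\ref{thm:ver} shows that optimal plans exist and that they consume at the rate $u_A(M_t)$.

For $N=1$, this is the problem of \citet{GH} with a total loss at death. Their problem with any other $\zeta<1$ reduces to it upon replacing $m$ by $(1-\theta)m$.

\section{Main Results}\label{sec:main}

The results are presented in increasing order of detail. Section~\ref{sec:bench} introduces a benchmark with constant mortalities, and Section~\ref{sec:rates} lists the possible old-age limits. Section~\ref{sec:equal} determines when equal treatment is stable, and Section~\ref{sec:identical} turns to identical members.

\subsection{Neither Aging nor Healthcare}\label{sec:bench}

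When all mortalities are high, little aging or discounting takes place before the household dies out. Neglecting both suggests consumption rates $w_A(m)>0$ defined by $w_\emptyset:=\infty$ and
\begin{equation}\label{eq:w}
w_A=\sum_{i\in A}\frac{m_i}{\gamma}\Big(1-\theta\Big(\frac{w_A}{w_{A\setminus i}}\Big)^\gamma\Big).
\end{equation}
This equation has a unique positive root, as its right side is nonincreasing in $w_A$ and positive at zero.

Two sequences, which depend only on $\gamma$ and $\zeta$, describe $w_A$ near equal mortalities. Let $\alpha_1=\sigma_1=0$. For $n\ge2$, define $\alpha_n\in(0,1)$ and $\sigma_n\in\R$ by
\begin{align}
\frac{\alpha_n^{1/\gamma}}{n(1-\alpha_n)}&=\frac{\zeta^k}{(n-1)(1-\alpha_{n-1})},\label{eq:alpha}\\
(1-\alpha_n+\gamma\alpha_n)\,\sigma_n&=\gamma\alpha_n\sigma_{n-1}+\frac{n-1}{n}\Big[\alpha_n\Big(1+\frac{\gamma}{n-1}\Big)^2-1\Big].\label{eq:sigma}
\end{align}

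\begin{proposition}\label{prop:bench}
For every nonempty $A$ and every $m$,
\begin{equation}\label{eq:bounds}
w_A(m)\le u_A(m)\le w_A(m)\Big(1+\frac{\gamma(\bar c+\beta)}{(1-\theta)\min_{i\in A} m_i}\Big).
\end{equation}
If $|A|=n\ge2$, $m_0>0$, and $\sum_i\eta_i=0$, then
\begin{equation}\label{eq:expansion}
\log w_A\big((m_0e^{\eta_i})_{i\in A}\big)=\log w_A(m_0,\dots,m_0)-\frac{\sigma_n}{2(n-1)}|\eta|^2+O(|\eta|^3).
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{app:bench}.
\end{proof}

Welfare decreases with $u_A$. Thus $\sigma_n>0$ means that an old household gains from spreading its log-mortalities around a fixed average.

\subsection{Aging with Healthcare}\label{sec:rates}

Define $\beta_n:=\beta-g(I(nk))$, so that $0<\beta_1<\beta_2<\dots<\beta$. Limits of spending rates are understood up to a null set of times.

\begin{theorem}\label{thm:rates}
For any $N\ge1$, any initial mortalities, and any optimal plan, there is a nonempty set $J$ of members such that, with $n=|J|$ and as $t\to\infty$,
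\[
\Big(h^i_t,\ \frac{d}{dt}\log M^i_t\Big)\longrightarrow
\begin{cases}
(I(nk),\ \beta_n)&\text{if } i\in J,\\
(0,\ \beta)&\text{if } i\notin J.
\end{cases}
\]
The ratios $M^i_t/M^j_t$ are bounded for $i,j\in J$. If $j\in J$ and $m_i<m_j$, then $i\in J$.
\end{theorem}
\begin{proof}
See Section~\ref{app:rates}.
\end{proof}

Gompertz' law therefore holds asymptotically for each member, but healthcare lowers the growth rate only within $J$.

\subsection{Equal Treatment and Household Size}\label{sec:equal}

Measure the inequality within the household by
\[
\Delta_t:=\max_{i,j}\log(M^i_t/M^j_t).
\]

\begin{theorem}\label{thm:stability}
Let $N\ge2$.
\begin{itemize}
\item[(i)] (Instability) If $\sigma_N>0$, there are $\eps_0,\bar m>0$, independent of $g$, such that every optimal plan has the following properties. At almost every time when $\min_iM^i_t>\bar m$ and $\Delta_t\le\eps_0$,
\[
M^i_t>M^j_t\quad\Longrightarrow\quad h^i_t<h^j_t.
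\]
For any initial mortalities that are not all equal, $\Delta_t\ge\eps_0$ for all large $t$.
\item[(ii)] (Stability) If $\sigma_N<0$, then for each $\eps>0$ there are $\eps',\bar m>0$ with the following property. If $\Delta_0<\eps'$ and $\min_im_i>\bar m$, every optimal plan satisfies $\sup_t\Delta_t\le\eps$ and $\Delta_t\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{app:equal}.
\end{proof}

The criterion involves neither the efficacy of healthcare, nor the rate of aging, nor time preference. In particular, impatience does not make a small household behave like a large one. The next result determines the sign of $\sigma_N$ in terms of the threshold
\begin{equation}\label{eq:zetastar}
\zeta^*:=(1+\gamma)^{-2}\big(2\gamma(2+\gamma)\big)^{-\gamma/(1-\gamma)},
\end{equation}
which is less than one, for example, whenever $\gamma\ge1/4$.

\begin{theorem}\label{thm:size}
\begin{itemize}
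\item[(i)] $\sigma_2$ has the sign of $\zeta-\zeta^*$, and $\sigma_N<0$ for all large $N$.
\item[(ii)] If $\zeta>\zeta^*$, there is an integer $N^*=N^*(\gamma,\zeta)\ge3$ such that $\sigma_N>0$ for $2\le N<N^*$, $\sigma_{N^*}\le0$, and $\sigma_N<0$ for $N>N^*$.
\item[(iii)] For fixed $\gamma$ with $\zeta^*<1$,
\[
N^*\sim\frac{2\gamma}{(1-\gamma)(1-\zeta)}\,\log\log\frac1{1-\zeta}\qquad\text{as }\zeta\uparrow1.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{app:equal}.
\end{proof}

Together, these theorems give the lower bound announced in the introduction. If $\zeta>\zeta^*$ and some optimal plan takes $\Delta_t$ from a positive value to zero, then $N\ge N^*$. The bound is attained, except possibly when $\sigma_{N^*}=0$, in which case it is off by at most one.

Two forces are at work. Any death destroys wealth, which favors caring for the member most likely to die. But consumption continues as long as anyone lives, which favors the member most likely to be the last survivor. In a large household little wealth reaches the last survivor, and the first force prevails.

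For couples, the description is global.

\begin{corollary}\label{cor:couple}
Let $N=2$ and $m_1<m_2$.
\begin{itemize}
\item[(i)] If $\zeta>\zeta^*$, every optimal plan has $J=\{1\}$. That is, $h^1_t\to I(k)$ and $h^2_t\to0$, and the growth rates of mortality tend to $\beta_1$ and $\beta$.
\item[(ii)] If $\zeta<\zeta^*$, there is a critical ratio $\lambda^*=\lambda^*(\gamma,\zeta)\in(1,\infty)$ with the following property. Fix $m_2/m_1\ne\lambda^*$ and let $m_1$ be large enough. Then every optimal plan has $J=\{1,2\}$ and $M^2_t/M^1_t\to1$ if $m_2/m_1<\lambda^*$, while it has $J=\{1\}$ if $m_2/m_1>\lambda^*$.
\end{itemize}
\end{corollary}
\begin{proof}
See Section~\ref{app:equal}.
\end{proof}

\subsection{Identical Members}\label{sec:identical}

Instability leaves open the possibility that exactly identical members remain identical, which would still justify a common mortality rate. This also fails in general.

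\begin{theorem}\label{thm:example}
Fix $N\ge2$, $\beta>0$, and the other parameters except $g$, and suppose that $\sigma_N>0$. For every sufficiently large $m_0$, there is an efficacy $g$ satisfying Assumption~\ref{ass} such that no optimal plan from $(m_0,\dots,m_0)$ keeps mortalities equal. In particular, the optimal plan is not unique. Moreover, the value function is not differentiable at $(m,\dots,m)$ for some $m\ge m_0$.
\end{theorem}
\begin{proof}
See Section~\ref{app:example}.
\end{proof}

\section{Calibration and Implications}\label{sec:calibration}

\citet{GH} use $\gamma=0.67$, $\zeta=50\%$, $\beta=7.7\%$, and $g(h)=0.1\,h^{0.46}/0.46$. Then $\zeta^*\approx2.7\%$: equal treatment of spouses is unstable unless a death destroys more than $97\%$ of wealth. Evaluating \eqref{eq:alpha}--\eqref{eq:sigma} numerically gives
\[
\begin{array}{c|cccccccc}
N&2&3&5&8&10&12&13&14\\\hline
\sigma_N&0.496&0.677&0.747&0.564&0.369&0.164&0.065&-0.028
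\end{array}
\]
and hence $N^*=14$.

In the limit, a couple with unequal mortalities spends $5.2\%$ of wealth per year on the healthier spouse and nothing on the other. Their mortalities grow at $2.1\%$ and $7.7\%$, rather than at the common rate $\beta_2\approx4.6\%$. These are old-age limits conditional on joint survival, not estimates at observed ages.

One may object that the objective gives no credit for the number of people alive. Suppose instead that two living spouses split consumption $C$ and enjoy $2U(C/2)=2^\gamma U(C)$. In \eqref{eq:value}, this amounts to replacing $\zeta$ by $2^{-1/k}\zeta\approx12\%$. As this still exceeds $\zeta^*$, the conclusion for couples is unchanged.

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, optimal healthcare in a finite household preserves the asymptotically exponential form of mortality. It need not lower its growth rate for all members, nor yield a smooth value function. For $\zeta>\zeta^*$, a common mortality rate is locally stable in old age above a critical household size and unstable below it.

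The borderline case $\sigma_N=0$ is not settled here. Nor is the set $J$ determined from the initial mortalities when $N\ge3$: instability rules out the convergence of all mortality ratios to one, but it does not show that only one member keeps receiving care.

\appendix

\section{Proofs of Main Results}

The proofs rely on Theorem~\ref{thm:ver}, whose proof uses only the notation introduced in this paragraph. All functions of mortality are regarded as functions of $y_i:=\log(m_i/\gamma)$. Thus $Y^i_t:=\log(M^i_t/\gamma)$ solves $\dot Y_t=b(h_t)$, where $b(h):=(\beta-g(h^i))_{i\in A}$. Write $\uy:=\min_{i\in A}y_i$, $\one:=(1,\dots,1)$, and $e_j$ for the unit vectors. Set $u_\emptyset:=\infty$ and
\[
\ell_A:=\log u_A,\qquad \phi_A:=\log w_A,\qquad E_A:=\ell_A-\phi_A,\qquad
\Phi_A:=u_A-\sum_{i\in A}e^{y_i}\Big(1-\theta\Big(\frac{u_A}{u_{A\setminus i}}\Big)^\gamma\Big).
\]

Unless stated otherwise, $C$ denotes positive constants that depend on $N,\gamma,\zeta,\bar c,\beta$, but not on $g$. By Theorem~\ref{thm:ver}, every plan satisfies
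\begin{equation}\label{eq:dpp}
\frac d{dt}\ell_A(Y_t)\ge\Phi_A(Y_t)-\bar c-k|h_t|_1\quad\text{a.e.}
\end{equation}
An optimal plan satisfies \eqref{eq:dpp} with equality, as well as $\beta_1\le\dot Y^i_t\le\beta$. Furthermore,
\begin{equation}\label{eq:Phibounds}
\bar c\le\Phi_A\le\bar c+\beta.
\end{equation}
The lower bound holds because $\Phi_A$ is continuous and $\ell_A$ is nondecreasing along optimal paths. The upper bound follows from \eqref{eq:dini} with $h=0$ and from $\ell_A(y+s\one)\le\ell_A(y)+s$.

\subsection{Neither Aging nor Healthcare}\label{app:bench}

By induction, $\phi_A$ is symmetric and $\phi_A(y+s\one)=\phi_A(y)+s$. It is also smooth, with bounded derivatives of every positive order. Indeed, $\phi_{\{i\}}=y_i$, and for $|A|\ge2$ the value $\phi_A(y)$ is the zero of
\[
\phi\mapsto\log\Big(e^\phi+\theta\sum_ie^{y_i+\gamma(\phi-\phi_{A\setminus i}(y))}\Big)-\log\sum_ie^{y_i}.
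\]
This expression has bounded derivatives of every positive order in $(\phi,y)$, and its $\phi$-derivative lies in $[\gamma,1]$. Implicit differentiation gives the claim.

Set $\rho_i:=\theta(w_A/w_{A\setminus i})^\gamma$, so that \eqref{eq:w} reads $w_A+\sum_ie^{y_i}\rho_i=\sum_ie^{y_i}$. It follows that
\begin{equation}\label{eq:PhiE}
\Phi_A=w_A\big(e^{E_A}-1\big)+\sum_{i\in A}e^{y_i}\rho_i\big(e^{\gamma(E_A-E_{A\setminus i})}-1\big),
\end{equation}
where the sum is absent if $|A|=1$.

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Argue by induction on $|A|$. First, $w_A\ge(1-\theta)e^{\uy}$. This follows from \eqref{eq:w} if $w_A\le w_{A\setminus i}$ for all $i$, and from the induction hypothesis otherwise.

If $E_A<0$, then \eqref{eq:PhiE} is negative, contradicting \eqref{eq:Phibounds}. If $E_A\ge E_{A\setminus i}$ for all $i$, then $w_A(e^{E_A}-1)\le\bar c+\beta$, which gives the upper bound in \eqref{eq:bounds}. Otherwise, that bound follows from the induction hypothesis.

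At $y=0$, all $\rho_i$ have a common value $\alpha_n$, and $w_A=n(1-\alpha_n)$. The definition of $\rho_i$ then yields \eqref{eq:alpha}. By symmetry and homogeneity, \eqref{eq:expansion} holds with some coefficient $\sigma_n$, which remains to be identified.

Let $\sum_i\eta_i=0$ and $S:=|\eta|^2/(n-1)$. Deleting $\eta_i$ leaves a vector with mean $-\eta_i/(n-1)$. For $n\ge3$, its sample variance is $S_i=(|\eta|^2-\frac n{n-1}\eta_i^2)/(n-2)$, and the $S_i$ average to $S$. Up to $O(|\eta|^3)$,
\[
\frac{w_A(\eta)}n=(1-\alpha_n)\Big(1-\frac{\sigma_nS}2\Big),\qquad
\log\frac{e^{\eta_i}\rho_i(\eta)}{\alpha_n}=\Big(1+\frac\gamma{n-1}\Big)\eta_i+\frac\gamma2(\sigma_{n-1}S_i-\sigma_nS),
\]
where the term with $S_i$ is absent for $n=2$. Insert these expressions in $w_A+\sum_ie^{\eta_i}\rho_i=\sum_ie^{\eta_i}$. The quadratic terms give \eqref{eq:sigma}.
\end{proof}

\begin{lemma}\label{lem:phi}
The vector $\nabla\phi_A$ has nonnegative entries that sum to one, and $|\phi_A(y)-\uy|\le C$. If $|A|\ge2$, then
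\begin{equation}\label{eq:drop}
|\nabla\phi_A-\nabla\phi_{A\setminus i}|\le Ce^{-(y_i-\uy)/2}.
\end{equation}
Finally, $C^{-1}e^{-s}\le E_A(s\one)\le Ce^{-s}$ for $s\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, $\phi_A(y)=\lim_{s\to\infty}(\ell_A(y+s\one)-s)$. Theorem~\ref{thm:ver} then shows that $\phi_A$ is nondecreasing and that $\rho_i\le1$. Iterating $w_A\le\theta^{-1/\gamma}w_{A\setminus i}$ gives $w_A\le Ce^{\uy}$, and the matching lower bound was shown above.

From \eqref{eq:w}, $0\le1-\rho_i\le w_Ae^{-y_i}\le Ce^{-(y_i-\uy)}$. The function $-\log\rho_i$ is nonnegative on $\R^A$ with a bounded Hessian, so $|\nabla\log\rho_i|^2\le C|\log\rho_i|$. As its gradient is also bounded, $|\nabla\log\rho_i|^2\le C(1-\rho_i)$. This proves \eqref{eq:drop}.

For the lower bound on $E_A$, either $E_A\ge E_{A\setminus i}$ for some $i$, or \eqref{eq:Phibounds} and \eqref{eq:PhiE} give $w_A(e^{E_A}-1)\ge\bar c$. Induction concludes. The upper bound follows from \eqref{eq:bounds}.
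\end{proof}

\subsection{Aging with Healthcare}\label{app:rates}

Let $Q_R:=\{y:\uy>R\}$ and $\DD_\eta f(y):=f(y+\eta)+f(y-\eta)-2f(y)$. A continuous $f$ is \emph{$K$-semiconcave} on $Q_R$ if $f-K|y|^2/2$ is concave there. Equivalently, $\DD_\eta f(y)\le K|\eta|^2$ whenever $|\eta|\le1$ and $y\pm\eta\in Q_R$. Such a function has at each $y$ a supergradient $p$, which satisfies
\[
f(z)\le f(y)+p\cdot(z-y)+K|z-y|^2/2\qquad\text{for all }z\in Q_R.
\]
It is differentiable at $y$ if and only if $p$ is unique. If $f$ is also symmetric, take for $z$ the point with $y_i$ and $y_j$ exchanged, to obtain
\begin{equation}\label{eq:swap}
p_i-p_j\le K(y_i-y_j)\qquad\text{whenever }y_i>y_j.
\end{equation}

\begin{proposition}[Semiconcavity]\label{prop:semi}
For each $R\in\R$, $\ell_A$ is semiconcave on $Q_R$. For $R\ge0$, the error $E_A$ is $Ce^{-R/2}$-Lipschitz and $Ce^{-R/2}$-semiconcave on $Q_R$.
\end{proposition}

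\begin{proof}
\emph{Step 1.} Let $e^{-R}\le\eps\le\bar\eps$. Suppose that $E_B$ is bounded by $\eps$ and $\eps$-Lipschitz on $Q_R$ for all nonempty $B\subseteq A$. The claim is that these functions are $C\eps$-semiconcave on $Q_R$, where in this step $C$ may depend on $\bar\eps$. By induction, assume the claim for proper subsets of $A$.

Each term of \eqref{eq:PhiE} has the form $q(e^Z-1)$. Here $\log q$ has bounded first and second derivatives, while $Z$ and its Lipschitz constant are at most $2\eps$ in absolute value. For $|\eta|\le1$, the discrete product rule and Taylor's formula give
\[
\DD_\eta[q(e^Z-1)]=qe^Z\,\DD_\eta Z+O(q\eps|\eta|^2).
\]
The coefficients $q$ sum to $\sum_ie^{y_i}$. Hence
\[
\kappa:=w_Ae^{E_A}+\gamma\sum_ie^{y_i}\rho_ie^{\gamma(E_A-E_{A\setminus i})}
\]
lies between $C^{-1}\sum_ie^{y_i}$ and $C\sum_ie^{y_i}$. The second differences of $E_{A\setminus i}$ enter $\DD_\eta\Phi_A$ with a negative sign, so the induction hypothesis yields
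\begin{equation}\label{eq:D2Phi}
\DD_\eta\Phi_A\ge\kappa\,\big(\DD_\eta E_A-C\eps|\eta|^2\big).
\end{equation}

Let $y\pm\eta\in Q_R$, and let $Y$ be an optimal path from $y$. The same healthcare generates the paths $Y\pm\eta$, and all three remain in $Q_R$. As \eqref{eq:dpp} holds for $Y\pm\eta$, and with equality for $Y$,
\[
\frac d{dt}\DD_\eta\ell_A(Y_t)\ge\DD_\eta\Phi_A(Y_t).
\]
The third derivatives of $\phi_A$ are bounded, so $|\frac d{dt}\DD_\eta\phi_A(Y_t)|\le C|\eta|^2\le C\kappa(Y_t)\eps|\eta|^2$. Thus $D(t):=\DD_\eta E_A(Y_t)$ satisfies
\[
\dot D\ge\kappa(Y_t)\big(D-C\eps|\eta|^2\big).
\]
If $D(0)>C\eps|\eta|^2$, then $D$ grows at least exponentially, which is impossible because $|D|\le4\eps$. The claim follows.

\emph{Step 2.} Both $\ell_B$ and $\phi_B$ are Lipschitz. By \eqref{eq:bounds}, Step 1 applies for every $R$ with $\eps=\bar\eps=C(1+e^{-R})$, which proves the first assertion. In particular, each $E_B$ is $C$-semiconcave on $Q_{-1}$.

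Now let $R\ge0$ and $y\in Q_R$, and let $p\ne0$ be a supergradient of $E_B$ at $y$. With $\eta=-e^{-R/2}p/|p|$,
\[
0\le E_B(y+\eta)\le E_B(y)-e^{-R/2}|p|+Ce^{-R}\le Ce^{-R}-e^{-R/2}|p|.
\]
Thus $E_B$ is $Ce^{-R/2}$-Lipschitz on $Q_R$. A second application of Step 1, with $\eps=Ce^{-R/2}$ and $\bar\eps=C$, completes the proof.
\end{proof}

Define $G(p):=g(I(k/p))$ for $p>0$, and $G(0):=0$. This function is continuous, and it has a continuous positive derivative on $(0,\infty)$. Also, $G(1)<\beta$.

\begin{lemma}\label{lem:paths}
Along an optimal plan, for a.e.\ $t$ the gradient $p(t):=\nabla\ell_A(Y_t)$ exists, lies in $(0,1]^A$, and satisfies
\begin{equation}\label{eq:foc}
h^i_t=I(k/p_i(t)),\qquad \dot Y^i_t=\beta-G(p_i(t)),\qquad
\Phi_A(Y_t)-\bar c=\min_{h\ge0}\{p(t)\cdot b(h)+k|h|_1\}.
\end{equation}
If $Y^i_0>Y^j_0$, then $Y^i_t>Y^j_t$ for all $t$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:ver}(ii), the entries of any supergradient of $\ell_A$ are at most one and locally bounded away from zero. Take $t>0$ at which $\dot Y_t=b(h_t)$ and equality holds in \eqref{eq:dpp}, and let $p$ be a supergradient at $Y_t$. The supergradient inequality on both sides of $t$ gives $\frac d{dt}\ell_A(Y_t)=p\cdot b(h_t)$.

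By \eqref{eq:dini}, $p\cdot b(h)+k|h|_1\ge\Phi_A(Y_t)-\bar c$ for all $h$, and equality holds at $h_t$. Hence $p_i=k/g'(h^i_t)$. This shows that $p$ is unique and proves \eqref{eq:foc}.

On a bounded time interval, the entries of $p(t)$ stay in a compact subset of $(0,1]$, where $G$ is Lipschitz. While $d:=Y^i-Y^j$ is positive, \eqref{eq:swap} gives $\dot d=G(p_j)-G(p_i)\ge-K'd$ for some constant $K'$. Thus $d$ never vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $A=\{1,\dots,N\}$. Since $\underline Y_t\ge\uy+\beta_1t$, Proposition~\ref{prop:semi} shows that $p(t)-\nabla\phi_A(Y_t)$ vanishes exponentially fast. Set $d_i(t):=Y^i_t-\phi_A(Y_t)$, which differs from $Y^i_t-\underline Y_t$ by a bounded amount. Then
\[
\dot d_i=\sum_j\partial_j\phi_A(Y_t)\,G(p_j)-G(p_i).
\]
At least one $\partial_j\phi_A$ is $1/N$ or more, while by \eqref{eq:drop} $\partial_i\phi_A$ is small when $d_i$ is large. Hence $\dot d_i\ge G(1/N)/(2N)$ whenever $t$ and $d_i$ are both large enough. It follows that each $d_i$ either is bounded or grows at least linearly.

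Let $J$ be the set of members with bounded $d_i$. It is nonempty because $\min_id_i$ is bounded. The last two assertions of the theorem follow from the definition of $J$ and Lemma~\ref{lem:paths}.

Remove the members outside $J$ one at a time, applying \eqref{eq:drop} at each removal. This shows that $p(t)-\pi(t)$ vanishes exponentially fast, where $\pi(t):=\nabla\phi_J(Y_t)$. In particular, $p_i(t)\to0$ for $i\notin J$.

Let $\psi_J(y):=\phi_J(y)-\frac1n\sum_{j\in J}y_j$, which is bounded along the path. As $\sum_{j\in J}\pi_j=1$,
\begin{equation}\label{eq:lyap}
\frac d{dt}\psi_J(Y_t)=-\sum_{j\in J}\Big(p_j-\frac1n\Big)\Big(G(p_j)-G\Big(\frac1n\Big)\Big)+O(|p-\pi|).
\end{equation}
Each summand is nonnegative, hence integrable over time, and it is bounded away from zero when $p_j$ is bounded away from $1/n$. Since $\pi$ is Lipschitz in time and $p-\pi\to0$, both $\pi_j$ and $p_j$ tend to $1/n$ for $j\in J$. The limits now follow from \eqref{eq:foc}.
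\end{proof}

\subsection{Equal Treatment and Household Size}\label{app:equal}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Write $\Delta(y):=\max_{i,j}(y_i-y_j)$.

(i) The function $\partial_i\phi_A-\partial_j\phi_A$ vanishes where $y_i=y_j$. Integrating its derivative in the direction $e_i-e_j$ and using \eqref{eq:expansion},
\[
\partial_i\phi_A-\partial_j\phi_A=\Big(-\frac{\sigma_N}{N-1}+O(\Delta(y))\Big)(y_i-y_j).
\]
Add to this the inequality \eqref{eq:swap} for $E_A$, with $K=Ce^{-R/2}$. If $\eps_0$ is small and $R$ is large, both independently of $g$, then
\[
p_i-p_j\le-\frac{\sigma_N}{2(N-1)}(y_i-y_j)\qquad\text{and}\qquad p_i,p_j\ge\frac1{2N}
\]
whenever $y\in Q_R$, $\Delta(y)\le\eps_0$, $y_i>y_j$, and $p$ is a supergradient of $\ell_A$ at $y$. By \eqref{eq:foc}, this proves the ranking of spending.

As $G'$ is bounded away from zero on $[1/(2N),1]$, there is also $a>0$ such that $\dot\Delta_t\ge a\Delta_t$ for a.e.\ large $t$ with $0<\Delta_t\le\eps_0$. If $\Delta_0>0$, then $\Delta_t>0$ for all $t$ by Lemma~\ref{lem:paths}. Hence $\Delta_t$ eventually reaches $\eps_0$ and does not fall below it again.

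(ii) By \eqref{eq:expansion}, after decreasing $\eps$ if necessary,
\[
\psi_A(y)-\psi_A(0)\ge C^{-1}\Delta(y)^2\quad\text{and}\quad|\nabla\psi_A(y)|\ge C^{-1}\Delta(y)\qquad\text{when }\Delta(y)\le\eps.
\]
The computation \eqref{eq:lyap} is valid with $A$ in place of $J$ along any optimal plan. For $y\in Q_R$ with $R\ge0$, it gives
\[
\psi_A(Y_t)\le\psi_A(y)+Ce^{-R/2}/\beta_1.
\]
If $\Delta_0$ is small and $R$ is large, $\Delta_t$ therefore never reaches $\eps$. Then $J=A$, and the previous proof shows that $\nabla\psi_A(Y_t)\to0$. Hence $\Delta_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For $n\ge2$, set
\[
a_n:=\Big(1+\frac\gamma{n-1}\Big)^{-2},\qquad z_n:=\frac1{\alpha_n}-1,\qquad \Pi_n:=\prod_{j=2}^n\Big(1+\frac{z_j}\gamma\Big),
\]
with $\Pi_1:=1$. Dividing \eqref{eq:sigma} by $\alpha_n$ and summing,
\begin{equation}\label{eq:sum}
\gamma\Pi_n\sigma_n=\sum_{j=2}^n\frac{j-1}j\,\Pi_{j-1}\Big(\frac1{a_j}-\frac1{\alpha_j}\Big).
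\end{equation}
Write $\zeta^k=e^{-\eps}$, and define
\[
\nu_n:=\frac{e^{\eps(n-1)}}n,\qquad T_n:=\sum_{j=1}^n\nu_j,\qquad P_n:=\frac{\nu_n}{1-\alpha_n}.
\]
Then $P_1=1$, and \eqref{eq:alpha} reads $\alpha_n=(P_{n-1}/P_n)^\gamma$. Since $\gamma(1-x)\le1-x^\gamma\le1-x$ on $[0,1]$, it follows that $\nu_n\le P_n-P_{n-1}\le\nu_n/\gamma$. Therefore
\begin{equation}\label{eq:PT}
T_n\le P_n\le\frac{T_n}\gamma,\qquad \frac{\gamma\nu_n}{T_n}\le1-\alpha_n\le\frac{\nu_n}{T_n},\qquad
\frac{T_n}{\nu_n}=\sum_{i=0}^{n-1}\frac{n}{n-i}\,e^{-\eps i}.
\end{equation}

(i) The sign of $\sigma_2$ is that of $\alpha_2-a_2$. By \eqref{eq:alpha}, this is the sign of
\[
\zeta^k-\frac{a_2^{1/\gamma}}{2(1-a_2)}=\zeta^k-(\zeta^*)^k.
\]
Next, $n/(n-i)\le i+1$ in \eqref{eq:PT} gives $1-\alpha_n\ge\gamma(1-e^{-\eps})^2$. As $a_n\to1$ and $\Pi_n\ge1$, the sum \eqref{eq:sum} tends to $-\infty$.

(ii) For $n\ge3$, the sequence $a_n$ satisfies \eqref{eq:alpha} with $\zeta^k$ replaced by $\Theta(n-1)$, where
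\[
\Theta(x):=\frac{\xi(x-1)}{\xi(x)}\Big(1+\frac\gamma x\Big)^{-2/\gamma},\qquad \xi(x):=\frac{\gamma(x+1)(2x+\gamma)}{(x+\gamma)^2}.
\]
For $x\ge2$,
\[
\frac{\Theta'(x)}{\Theta(x)}=\frac1{x(x+1)}+\frac1{(x-1+\frac\gamma2)(x+\frac\gamma2)}+\frac2{x(x+\gamma)}-\frac2{(x-1+\gamma)(x+\gamma)}>0,
\]
because the second and third terms each exceed half of the subtracted one.

Let $n_0$ be the first $n\ge2$ with $\alpha_n\le a_n$. By the proof of (i), $3\le n_0<\infty$. The solution $\alpha_n$ of \eqref{eq:alpha} is strictly increasing in both $\alpha_{n-1}$ and $\zeta^k$. As $\alpha_{n_0-1}>a_{n_0-1}$, it must be that $\zeta^k<\Theta(n_0-1)$. Since $\Theta$ increases, induction gives $\alpha_n<a_n$ for all $n>n_0$. Thus the terms of \eqref{eq:sum} are positive before $n_0$, nonpositive at $n_0$, and negative afterwards, and their sum diverges. This proves (ii).

(iii) Let $\eps\le1$, and write $\asymp$ for two-sided bounds with constants that depend only on $\gamma$. For $n\ge2$, the ratio $T_n/\nu_n$ is at least $1+e^{-1}$ and at least $e^{-1}\min(n,1/\eps)$. Hence $\alpha_n\ge1/4$ and $z_n\le4e(1/n+\eps)$, so that $\sum_{j\le\eps^{-2}}z_j^2$ is bounded uniformly in $\eps$.

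As $P_n=\prod_{j=2}^n(1+z_j)^{1/\gamma}$, it follows that $\Pi_{j-1}\asymp P_j\asymp T_j$ and $\Pi_{j-1}z_j\asymp\nu_j$ for $2\le j\le\eps^{-2}$. In \eqref{eq:sum}, write $1/a_j-1/\alpha_j=(1/a_j-1)-z_j$, where $1/a_j-1\asymp1/j$. For $2\le n\le\eps^{-2}$, this gives
\[
\gamma\Pi_n\sigma_n=S_n^+-S_n^-,\qquad S_n^+\asymp\sum_{j=2}^n\frac{T_j}j,\qquad S_n^-\asymp T_n.
\]

Let $L:=\log(1/\eps)$, with $\eps$ small. Comparison with integrals gives $T_j\asymp\log j$ for $2\le j\le1/\eps$, and $T_j\asymp L+e^{\eps j}/(\eps j)$ for $j>1/\eps$. Fix $a>0$ and take $n=\lfloor a\eps^{-1}\log L\rfloor$. With constants now depending also on $a$,
\[
S_n^+\asymp L^2+\frac{L^a}{(\log L)^2},\qquad S_n^-\asymp L+\frac{L^a}{\log L}.
\]
For small $\eps$, then, $\sigma_n>0$ if $a<2$ and $\sigma_n<0$ if $a>2$. By (ii), $N^*\sim2\eps^{-1}\log L$. The claim follows from $\eps\sim k(1-\zeta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:couple}]
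Write $s:=(y_2-y_1)/2$ and $w_A=e^{(y_1+y_2)/2}W(s)$. Then $\partial_2\phi_A-\partial_1\phi_A=W'/W$, and \eqref{eq:w} becomes
\[
W+2\theta W^\gamma\cosh((1+\gamma)s)=2\cosh s.
\]
Differentiating shows that, for $s>0$, $W'$ has the sign of
\[
\chi(s):=\frac{\sinh s}{(1+\gamma)\sinh((1+\gamma)s)}-\theta W(s)^\gamma.
\]
The first term has a negative derivative, because $x\coth x$ increases. At any zero of $\chi$ one has $W'=0$, and therefore $\chi'<0$. So $\chi$ has at most one zero, where it turns from positive to negative. Moreover, $\chi(0+)=a_2-\alpha_2$ has the sign of $\zeta^*-\zeta$.

Along an optimal path, $s_t>0$ and $1\in J$. If $J=\{1,2\}$, the proof of Theorem~\ref{thm:rates} shows that $s_t$ is bounded and that $W'(s_t)\to0$.

(i) If $\zeta>\zeta^*$, then $W'<0$ on $(0,\infty)$. Thus $J=\{1,2\}$ would force $s_t\to0$, contradicting Theorem~\ref{thm:stability}(i).

(ii) If $\zeta<\zeta^*$, then $W$ initially increases, while $W(s)\le Ce^{-s}$ by Lemma~\ref{lem:phi}. Hence $W'$ has exactly one positive zero $s^*$. Set $\lambda^*:=e^{2s^*}$. For a path that starts in $Q_R$,
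\[
2\dot s_t=G(p_1)-G(p_2),\qquad |p_2-p_1-(W'/W)(s_t)|\le Ce^{-R/2}.
\]
For large $R$, it follows that $\dot s_t$ has the sign of $s_0-s^*$ whenever $s_t$ is close to $s_0$. If $s_0<s^*$, then $s_t\le s_0$ for all $t$, so $J=\{1,2\}$ and $s_t\to0$. If $s_0>s^*$, then $s_t\ge s_0$ for all $t$, which excludes $J=\{1,2\}$.
\end{proof}

\subsection{Identical Members}\label{app:example}

The idea is to make the efficacy nearly linear on a range that any symmetric optimal plan must use. There, shifting care between members costs little and yields the gain in \eqref{eq:expansion}.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $R:=\log(m_0/\gamma)\ge1$.

\emph{Step 1: Estimates that hold for every $g$.} Let $N\bar p(s)$ be the right derivative of $s\mapsto\ell_A(s\one)$. By Proposition~\ref{prop:semi}, there is $\varrho=Ce^{-R/2}$ such that
\[
\bar p(s')-\bar p(s)\le\varrho(s'-s)\quad\text{and}\quad|\bar p(s)-1/N|\le Ce^{-s/2}\qquad\text{for }s'\ge s\ge R.
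\]
By Lemma~\ref{lem:phi}, $E_A(s\one)$ falls by at least $C^{-1}e^{-R}$ between $s=R$ and $s=R+C$. Hence there is $p^\circ\in(0,1/N)$, which depends on $R$ but not on $g$, such that $\bar p(s)\le p^\circ$ for some $s\ge R$. The supremum $s^\circ$ of such $s$ is bounded independently of $g$, and
\begin{equation}\label{eq:window}
p^\circ<\bar p(s)\le p^\circ+\varrho(s-s^\circ)\qquad\text{for }s>s^\circ.
\end{equation}
Let $\bar\kappa$, also independent of $g$, bound $\kappa(s\one)$ for $R\le s\le s^\circ+\beta$.

\emph{Step 2: The efficacy.} Take $\tau\in(0,1]$ so small that $\mathcal I:=[p^\circ-\varrho\beta\tau,\ p^\circ+2\varrho\beta\tau]$ lies in $(0,1)$. Choose $G\in C^1(\R_+)$ such that $G(0)=0$, $G'>0$, $G'=1$ for large arguments, and
\[
G'=\frac1{4\varrho\tau}\ \text{ on }\mathcal I,\qquad G(1)<\beta.
\]
This is possible because $G$ rises by $3\beta/4$ on $\mathcal I$. Set $H(p):=\frac1k\int_0^pqG'(q)dq$ and $g:=G\circ H^{-1}$. Then $g'=k/H^{-1}$, so $g$ satisfies Assumption~\ref{ass} and $G(p)=g(I(k/p))$. The cost $kg^{-1}$ has derivative $G^{-1}$. Its second derivative on $G(\mathcal I)$ is therefore $4\varrho\tau$.

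\emph{Step 3: No symmetric optimal path.} Suppose that $Y_t=s_t\one$ is optimal from $R\one$, and let $t^\circ$ be the time at which $s_t=s^\circ$. By \eqref{eq:foc} and \eqref{eq:window}, for a.e.\ $t\in[t^\circ,t^\circ+\tau]$ the efficacy $g(h^i_t)=G(\bar p(s_t))$ lies in the middle third of $G(\mathcal I)$.

Take $\eta\perp\one$ with $0<|\eta|\le\min(1,\beta\tau/4)$, and set $\eta_t:=(t-t^\circ)\eta/\tau$. On this time interval, the paths $Y_t\pm\eta_t$ are generated by healthcare $h^\pm$ with efficacies $g(h^i_t)\mp\eta_i/\tau\in G(\mathcal I)$. Hence
\[
k\big(|h_t^+|_1+|h_t^-|_1-2|h_t|_1\big)=4\varrho|\eta|^2/\tau.
\]
Let $D(t):=\DD_{\eta_t}\ell_A(Y_t)$. By \eqref{eq:dpp}, \eqref{eq:D2Phi}, and the bound on the Hessian of $\phi_A$,
\[
\dot D\ge\kappa(Y_t)D-(C\bar\kappa+4\varrho/\tau)|\eta|^2,\qquad D(t^\circ)=0.
\]
Gronwall's inequality gives the first bound below, and \eqref{eq:expansion} with Proposition~\ref{prop:semi} gives the second:
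\[
-e^{\bar\kappa\tau}(C\bar\kappa\tau+4\varrho)\le\frac{D(t^\circ+\tau)}{|\eta|^2}\le-\frac{\sigma_N}{N-1}+C|\eta|+Ce^{-R/2}.
\]
These bounds are incompatible if $R$ is large and $\tau$ is small in terms of $R$. None of the constants depends on $g$, so $\tau$ can be fixed before Step 2. Thus every optimal path leaves the diagonal, and a suitable permutation of the members gives a different optimal plan.

\emph{Step 4: Nondifferentiability.} Suppose that $\ell_A$ is differentiable at $s\one$ for all $s\ge R$. Its gradient there is $\bar p(s)\one$, and by semiconcavity the supergradients at nearby points converge to it. In particular, $\bar p$ is continuous. Letting $t\downarrow0$ along an optimal path from $s\one$ shows that the last identity in \eqref{eq:foc} holds at $s\one$.

Now solve $\dot s_t=\beta-G(\bar p(s_t))$ with $s_0=R$, and set $h^i_t:=I(k/\bar p(s_t))$. Then \eqref{eq:dpp} holds with equality. By Theorem~\ref{thm:ver}(iv), this symmetric path is optimal, contradicting Step 3.
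\end{proof}

\section{Verification}

Let $\bar h:=I(k)$, and let $\mathcal H$ be the set of measurable healthcare paths with values in $[0,\bar h]^A$.

\begin{theorem}\label{thm:ver}
For every nonempty $A$, the following hold.
\begin{itemize}
\item[(i)] $\theta v_{A\setminus j}<v_A\le\bar c^{-\gamma}$ for all $j\in A$.
\item[(ii)] $\ell_A$ is nondecreasing in each variable, and $\ell_A(y+s\one)\le\ell_A(y)+s$ for $s\ge0$. In particular, $\ell_A$ is Lipschitz. For each compact set there is $a>0$ such that $\ell_A(y)-\ell_A(y-se_j)\ge as$ for $y$ in that set, $j\in A$, and $s\in[0,1]$.
\item[(iii)] Every plan satisfies \eqref{eq:dpp}. For all $y\in\R^A$ and $h\in\R^A_+$,
\begin{equation}\label{eq:dini}
\liminf_{\eps\downarrow0}\frac{\ell_A(y+\eps b(h))-\ell_A(y)}\eps\ge\Phi_A(y)-\bar c-k|h|_1.
\end{equation}
\item[(iv)] Optimal plans exist. A plan is optimal if and only if, almost everywhere, $h_t\in[0,\bar h]^A$, $c_t=u_A(Y_t)$, and equality holds in \eqref{eq:dpp}.
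\end{itemize}
\end{theorem}

\begin{proof}
Assume the theorem for the nonempty proper subsets of $A$. By \eqref{eq:value}, $v_A(y)$ is the supremum of
\[
\mathcal J(y;c,h):=\int_0^\infty\Lambda_t\Big[c_t^{1-\gamma}+\theta\sum_iM^i_tv_{A\setminus i}(Y_t)\Big]dt,\qquad
\Lambda_t:=e^{-\int_0^t(\gamma\bar c+(1-\gamma)(c_s+|h_s|_1)+|M_s|_1)ds}.
\]
For $f>0$, define
\begin{align*}
F^{y,h}(t,f)&:=(\gamma\bar c+(1-\gamma)|h_t|_1)f-\gamma f^{-k}+\sum_iM^i_t\big(f-\theta v_{A\setminus i}(Y_t)\big),\\
\Xi(c,f)&:=\gamma f^{-k}+(1-\gamma)cf-c^{1-\gamma}.
\end{align*}
Note that $\Xi\ge0$, with equality if and only if $c=f^{-1/\gamma}$. Let $f_t$ be positive, bounded, and locally absolutely continuous. Differentiating $\Lambda_tf_t$, which vanishes at infinity, gives
\begin{equation}\label{eq:identity}
\mathcal J(y;c,h)=f_0+\lim_{T\to\infty}\int_0^T\Lambda_t\big[\dot f_t-F^{y,h}(t,f_t)-\Xi(c_t,f_t)\big]dt.
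\end{equation}
In particular, $\dot f\ge F^{y,h}(\cdot,f)$ implies $\sup_c\mathcal J(y;c,h)\ge f_0$.

\emph{Step 1: Fixed healthcare.} For $h\in\mathcal H$, solve $\dot f=F^{y,h}(t,f)$ backward from $f_T=\bar c^{-\gamma}$. The solution stays below $\bar c^{-\gamma}$, because $F^{y,h}(t,\bar c^{-\gamma})\ge0$. It also satisfies
\[
\frac d{dt}f^{1/\gamma}\le\big(\bar c+kN\bar h+|m|_1e^{\beta t}/\gamma\big)f^{1/\gamma}-1.
\]
Hence it is bounded away from zero on bounded time intervals, uniformly in $T$ and $h$. As $T\uparrow\infty$, these solutions decrease to a solution $f^{y,h}$ with values in $(0,\bar c^{-\gamma}]$. By \eqref{eq:identity}, $f^{y,h}_t=\sup_c\mathcal J(Y_t;c,h_{t+\cdot})$.

\emph{Step 2: Bounded healthcare.} Let $v(y):=\sup_{h\in\mathcal H}f^{y,h}_0$, and define $\ell$ and $\Phi$ from $v$ as $\ell_A$ and $\Phi_A$ are defined from $v_A$. Note that
\begin{equation}\label{eq:FPhi}
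F^{y,h}(t,v(Y_t))=\gamma v(Y_t)\big(\bar c+k|h_t|_1-\Phi(Y_t)\big).
\end{equation}

Take a maximizing sequence $h^n$. Along a subsequence, $h^n\to h'$ and $g(h^n)\to\tilde g$ weakly$^*$ in $L^\infty$, componentwise. By concavity $\tilde g\le g(h')$, so $h:=g^{-1}(\tilde g)\le h'$. The paths $Y^n$ converge locally uniformly to the path generated by $h$. By the Arzel\`a--Ascoli theorem, a further subsequence of $f^{y,h^n}$ converges locally uniformly to some positive $f$, which satisfies
\[
\dot f=F^{y,h}(t,f)+(1-\gamma)(|h'|_1-|h|_1)f\ge F^{y,h}(t,f).
\]
Thus $f_0^{y,h}\ge f_0=v(y)$, and $h$ is a maximizer.

Any maximizer satisfies $f^{y,h}_t=v(Y_t)$ for all $t$. Otherwise, switching to a better continuation at time $t$ would raise $f_0$, as solutions of the differential equation cannot meet.

\emph{Step 3: Properties (i) and (ii) for $v$.} Property (i) is clear if $|A|=1$. Otherwise, let $B:=A\setminus j$, take an optimal plan for $B$, and set $h^j:=0$. Then $f_t:=\theta v_B(Y_t)$ satisfies
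\[
\dot f-F^{y,h}(t,f)=\gamma(\theta^{-k}-\theta)v_B^{-k}+\theta\sum_{i\in B}M^i_t\big(v_{A\setminus i}-\theta v_{B\setminus i}\big)>0.
\]
By \eqref{eq:identity}, $v>\theta v_B$.

Now let $h$ be a maximizer from $y$, and $f_t:=v(Y_t)$. For $s>0$, the monotonicity of each $v_{A\setminus i}$ gives
\begin{equation}\label{eq:strict}
\dot f-F^{y-se_j,h}(t,f)\ge(1-e^{-s})M^j_t\,(v-\theta v_{A\setminus j})(Y_t)>0.
\end{equation}
Thus $v$ decreases in each variable. Each $Y^i_t$ increases because $g(\bar h)<\beta$. Hence $\dot f\le0$, and $\Phi(Y_t)>0$ a.e.\ by \eqref{eq:FPhi}. Set $\hat f:=e^{-\gamma s}f$. Since $v_{A\setminus i}(\cdot+s\one)\ge e^{-\gamma s}v_{A\setminus i}$,
\[
F^{y+s\one,h}(t,\hat f)\le\gamma\hat f\big(\bar c+k|h_t|_1-e^s\Phi(Y_t)\big)\le\frac{d\hat f}{dt}.
\]
Therefore $v(y+s\one)\ge e^{-\gamma s}v(y)$, and $\ell$ is Lipschitz.

In particular, $v-\theta v_{A\setminus j}$ is continuous and positive. Insert \eqref{eq:strict} in \eqref{eq:identity} with $c=f^{-1/\gamma}$, and keep only $t\in[0,1]$. This gives the last claim in (ii).

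\emph{Step 4: Arbitrary healthcare.} For a constant $h\in[0,\bar h]^A$, use $h$ on $[0,\eps]$ and a maximizer afterwards. The corresponding solution has $f_\eps=v(y+\eps b(h))$ and $f_0\le v(y)$. By \eqref{eq:FPhi} and continuity, \eqref{eq:dini} holds for $\ell$ and $\Phi$.

For a general $h\in\R^A_+$, let $\hat h^i:=\min(h^i,\bar h)$. By Step 3, $\ell$ is $1$-Lipschitz in each variable, so
\[
\ell(y+\eps b(h))\ge\ell(y+\eps b(\hat h))-\eps\sum_i\big(g(h^i)-g(\hat h^i)\big).
\]
As $g'(\bar h)=k$, the sum is strictly less than $k(|h|_1-|\hat h|_1)$ unless $h=\hat h$. Thus \eqref{eq:dini} holds for all $h$, and it is strict when $h\ne\hat h$.

Because $\ell$ is Lipschitz, it follows that along any plan $f_t:=v(Y_t)$ satisfies $\dot f\le F^{y,h}(t,f)$ a.e., with strict inequality where $h_t\notin[0,\bar h]^A$. By \eqref{eq:identity}, $\mathcal J(y;c,h)\le v(y)$, with equality exactly under the conditions in (iv). Step 2 provides a plan that attains equality. Hence $v=v_A$, and all the claims follow.
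\end{proof}

\begin{thebibliography}{99}
\bibitem[Aurand and Huang(2021)]{AH} Aurand, J. and Huang, Y.-J. (2021). Mortality and healthcare: a stochastic control analysis under Epstein--Zin preferences. \emph{SIAM Journal on Control and Optimization} 59. arXiv:2003.01783.
\bibitem[Bruhn and Steffensen(2011)]{BS} Bruhn, K. and Steffensen, M. (2011). Household consumption, investment and life insurance. \emph{Insurance: Mathematics and Economics} 48.
\bibitem[Cannarsa and Sinestrari(2004)]{CS} Cannarsa, P. and Sinestrari, C. (2004). \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser.
\bibitem[Dow et al.(1999)]{DPS} Dow, W. H., Philipson, T. J. and Sala-i-Martin, X. (1999). Longevity complementarities under competing risks. \emph{American Economic Review} 89.
\bibitem[Felder(2006)]{Felder} Felder, S. (2006). The gender longevity gap: explaining the difference between singles and couples. \emph{Journal of Population Economics} 19.
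\bibitem[Ferrari and Zhu(2022)]{FZ} Ferrari, G. and Zhu, S. (2022). On a Merton problem with irreversible healthcare investment. arXiv:2212.05317.
\bibitem[Gompertz(1825)]{Gompertz} Gompertz, B. (1825). On the nature of the function expressive of the law of human mortality. \emph{Philosophical Transactions of the Royal Society of London} 115.
\bibitem[Grossman(1972)]{Grossman} Grossman, M. (1972). On the concept of health capital and the demand for health. \emph{Journal of Political Economy} 80.
\bibitem[Guasoni and Huang(2019)]{GH} Guasoni, P. and Huang, Y.-J. (2019). Consumption, investment and healthcare with aging. \emph{Finance and Stochastics} 23. arXiv:1901.00424.
\bibitem[Jacobson(2000)]{Jacobson} Jacobson, L. (2000). The family as producer of health: an extended Grossman model. \emph{Journal of Health Economics} 19.
\bibitem[Leroux and Ponthi\`ere(2013)]{LP} Leroux, M.-L. and Ponthi\`ere, G. (2013). Optimal prevention when coexistence matters. \emph{Journal of Population Economics} 26.
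\bibitem[Mirrlees(1975)]{Mirrlees} Mirrlees, J. A. (1975). A pure theory of underdeveloped economies. In L. G. Reynolds (ed.), \emph{Agriculture in Development Theory}. Yale University Press.
\bibitem[Stiglitz(1976)]{Stiglitz} Stiglitz, J. E. (1976). The efficiency wage hypothesis, surplus labour, and the distribution of income in L.D.C.s. \emph{Oxford Economic Papers} 28.
\end{thebibliography}

\end{document}
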